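# Input strengths of optimally synchronizable networks fill a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted directed network of $n$ identical oscillators is optimal for synchronization when the $n-1$ nontrivial eigenvalues of its coupling matrix are equal and positive. Nishikawa and Motter achieved this by removing feedback loops and normalizing input strengths. We determine exactly how far the normalization can be relaxed when links may be placed freely: prescribed positive input strengths admit an optimal network if and only if their coefficient of variation is at most $1/\sqrt{n-1}$. Beyond this threshold we find the exact minimum of the eigenvalue spread. We then ask what loops can save in optimal networks whose links have unequal prices. For direction-independent prices in an interval of unit length, the largest possible saving over the cheapest spanning tree is $\sqrt n/2+O(\log n)$. For arbitrary nonnegative prices, approximating the minimum cost within a factor $n^{1-\epsilon}$ is NP-hard, while the cheapest tree is always within a factor $2n$.

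&nbsp;

Heterogeneity is among the best documented obstacles to network synchronization. The master stability analysis of Pecora and Carroll [1] reduces the role of network structure to the eigenvalues of the coupling matrix, and a broad degree distribution tends to drive these eigenvalues apart [2]. The usual remedy is to weight the links so that all oscillators receive the same total input [3].

Nishikawa and Motter [4,5] showed that this remedy can be made perfect on any connected topology. A network has the widest possible range of stable coupling strengths if it (*i*) contains an oriented spanning tree, (*ii*) has no directed loops, and (*iii*) gives equal input strength to all nodes other than the root, or master. We call such networks *hierarchical*. They also minimize the coupling cost when all links are equally expensive. Conditions (*ii*) and (*iii*) are not necessary, however, which leads to the question: *How unequal can the input strengths of an optimal network be, and how much cost can be saved by leaving the hierarchical class?*

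Both parts of the question matter for design. The total input of a node may be fixed by its hardware, leaving only the choice of sources free. A unit of coupling may also cost more on a long link than on a short one. The optimal networks that have been classified depart little from condition (*iii*). In the diagonalizable ones [5] and in those on a chain [6], no input strength exceeds the common eigenvalue.

Here we show that, when links may be placed freely, the input strengths of optimal networks with a given eigenvalue fill the entire *ball circumscribed about the hierarchical solutions*. The same construction gives the least eigenvalue spread for input strengths that admit no optimal network. It also shows that loops can lower the cost, and for direction-independent prices in a fixed interval we prove that the resulting saving is the largest possible to leading order. For unrestricted prices, we prove that no polynomial-time method can improve the worst-case guarantee of spanning trees by a power of $n$, unless P = NP.

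Consider $n\ge2$ oscillators governed by

$$\dot{\mathbf x}_i=\mathbf F(\mathbf x_i)-\sigma\sum_{j=1}^nL_{ij}\mathbf H(\mathbf x_j).$$

Here $L_{ij}=-W_{ij}\le0$ for $i\ne j$, and $L_{ii}=d_i=\sum_{j\ne i}W_{ij}$ is the *input strength* of node $i$. We write the link of weight $W_{ij}$ as an arrow $i\to j$, read as "$i$ listens to $j$." The eigenvalues of $L$ are $\lambda_1=0,\lambda_2,\dots,\lambda_n$. Following Refs. [4,5], the network is *optimal* if

$$\lambda_2=\dots=\lambda_n=\lambda>0 .$$

This condition maximizes synchronizability for every bounded convex stability region. Departures from it are measured by the eigenvalue spread [7], which up to normalization is

$$V=\sum_{i=2}^n|\lambda_i-\bar\lambda|^2,\qquad \bar\lambda=\frac1{n-1}\sum_{i=1}^nd_i .$$

The trace of $L^2$ gives an immediate lower bound,

$$V\ \ge\ \sum_{i=2}^n(\lambda_i-\bar\lambda)^2=\Delta+\sum_{i\ne j}W_{ij}W_{ji},\qquad \Delta=\sum_id_i^2-\frac{(\sum_id_i)^2}{n-1},\tag{1}$$

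with equality when the eigenvalues are real. The higher traces and the nonnegativity of the weights might be expected to impose further restrictions. Our first result is that they do not.

**(A)** *Let $d_1,\dots,d_n\ge0$, with at most one equal to zero, and allow links between all pairs of nodes. The minimum of $V$ over networks with these input strengths is $\max\{0,\Delta\}$. It is attained by a network with at most $2n-2$ links in which $\lambda_2,\dots,\lambda_n$ are real and positive.*

In particular, an optimal network exists exactly when $\Delta\le0$, that is, when the standard deviation of the $d_i$ is at most $1/\sqrt{n-1}$ times their mean. With the scaling $\lambda=1$, the possible input strengths are precisely the solutions of

$$\sum_i(1-d_i)=1,\qquad \sum_i(1-d_i)^2\le1.\tag{2}$$

This is an $(n-1)$-dimensional ball with center $d_i=1-1/n$ and radius $\sqrt{1-1/n}$. Hierarchical networks occupy $n$ points of its boundary, one for each master. By the classification in Ref. [5], diagonalizable optimal networks fill the simplex spanned by these points. The rest of the ball requires both loops and non-diagonalizability. A small example, scaled to have eigenvalues $0,2,2,2$, is

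$$L=\begin{pmatrix}1&-1&0&0\\0&1&-1&0\\0&0&1&-1\\-1&-2&0&3\end{pmatrix}.$$

To prove (A), order the nodes so that $d_1\le\dots\le d_n$. If $d_1=0$, a star with master 1 has $V=\Delta$, so we assume $d_1>0$. We will build a core on nodes $1,\dots,m$ with eigenvalues $0,\lambda,\dots,\lambda,\mu$.

If $\Delta\le0$, take $m=n$ and $\lambda=\mu=\bar\lambda$. Otherwise, let $\Delta_k$ denote $\Delta$ computed for the $k$ nodes $1,\dots,k$. Since $\Delta_2=-2d_1d_2<0$, there is an $m\ge3$ with $\Delta_{m-1}\le0<\Delta_m$. Put $T=\sum_{i\le m}d_i$ and note that $d_m\ge\sum_{i\le m}d_i^2/T>T/(m-1)$. The function

$$\mu\ \mapsto\ \mu^2+\frac{(T-\mu)^2}{m-2}-\sum_{i\le m}d_i^2$$

equals $-\Delta_m<0$ at $T/(m-1)$ and $-\Delta_{m-1}\ge0$ at $d_m$. Let $\mu$ be a zero in this interval and set $\lambda=(T-\mu)/(m-2)$, so that $0<\lambda<\mu\le d_m$.

In both cases, the numbers $a_i=1-d_i/\lambda$ and $\kappa=\mu/\lambda-1$ satisfy $a_1\ge\dots\ge a_m$ and

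$$\sum_{i\le m}a_i=1-\kappa,\qquad \sum_{i\le m}a_i^2\le1+\kappa^2,\qquad 0\le\kappa\le\max\{0,-a_m\}.\tag{3}$$

The middle relation is an equality when $\Delta>0$.

We want $I-L/\lambda$ to have the characteristic polynomial $f(z)=z^{m-2}(z-1)(z+\kappa)$ on the core. Newton's interpolation formula gives

$$f(z)=\prod_{i\le m}(z-a_i)-\sum_{k=1}^{m-1}\gamma_k\prod_{i<k}(z-a_i),\qquad \gamma_k=-f[a_1,\dots,a_k],\tag{4}$$

where brackets denote divided differences. The term $k=m$ vanishes by the first relation in (3). Using the companion-plus-diagonal pattern of Ellard and Šmigoc [8], set

$$W_{k,k+1}=d_k,\qquad W_{mk}=\frac{\lambda\gamma_k}{\prod_{i=k}^{m-1}(1-a_i)}\qquad(1\le k<m).\tag{5}$$

Equation (4) at $z=1$ shows that node $m$ has input strength $d_m$. The only loops are $k\to k+1\to\dots\to m\to k$, and expanding the determinant over them shows that the characteristic polynomial is (4).

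Each node $i>m$ listens to node 1 with weight $d_i$ and contributes the eigenvalue $d_i$. If $\Delta\le0$, then $V=0$. If $\Delta>0$, our choice of $\mu$ gives $\sum_i\lambda_i^2=\sum_id_i^2$, and hence $V=\Delta$.

What remains is the essential point: *conditions (3) imply $\gamma_k\ge0$ for every $k<m$.* Fix $k$, put $j=m-k$, and let $-b$ be the mean of $a_{k+1},\dots,a_m$. In the following, sums and products over $i$ run from 1 to $k$. Write $p_1=\sum a_i$ and $p_2=\sum a_i^2$. Then $a_i\ge-b$, and (3) together with the Cauchy–Schwarz inequality gives

$$p_1+\kappa=1+jb,\qquad \tau:=1+\kappa^2-p_2-jb^2\ge0.\tag{6}$$

Define the complete symmetric polynomials by $\sum_rh_rt^r=\prod(1-a_it)^{-1}$, with $h_r=0$ for $r<0$, and put $g_r=h_r+\kappa h_{r-1}$. The divided difference of $z^N$ is $h_{N-k+1}$, so

$$\gamma_k=g_j-g_{j+1}.$$

A superscript $(i)$ will indicate that a second copy of $a_i$ has been added to the variables. The generating function and its derivative yield

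$$g_r^{(i)}=g_r+a_ig^{(i)}_{r-1},\qquad (r+1)g_{r+1}=\kappa h_r+\sum a_ig_r^{(i)}.\tag{7}$$

Applying these repeatedly, we obtain, for $r\ge1$ and arbitrary values of the variables,

$$\begin{aligned}
\sum a_i\,g^{(i)}_{r-2}&=(r-1)g_{r-1}-\kappa h_{r-2},\\
\sum a_i^2g^{(i)}_{r-2}&=rg_r-(p_1+\kappa)g_{r-1}+\kappa^2h_{r-2},\\
\sum a_i^3g^{(i)}_{r-2}&=(r+1)g_{r+1}-(p_1+\kappa)g_r-(p_2-\kappa^2)g_{r-1}-\kappa^3h_{r-2}.
\end{aligned}\tag{8}$$

The difficulty is that the $a_i$ can be negative. The $h_r$ of even degree are always nonnegative [9], but we also need the odd degrees. We claim that *if $b\ge0$, every variable is at least $-b$, and their sum is at least $(r-1)b$, then $h_r\ge0$.* This is trivial for $r\le0$. For $r\ge1$, take $\kappa=0$ in (8), add $b$ times the first line to the second, and use (7) to get

$$rh_r=[p_1-(r-1)b]\,h_{r-1}+(p_2+bp_1)\,h_{r-2}+\sum a_i^2(a_i+b)\,h^{(i)}_{r-3}.$$

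The variables of $h^{(i)}_{r-3}$ have sum at least $(r-2)b$. Induction on $r$, over all lists of variables, therefore makes every term on the right nonnegative and proves the claim.

There are now three cases. Suppose first that $b\ge\kappa$. By (6) we have $p_2\le1$, so $\omega_i=(a_i+b)(1-a_i)\ge0$. Take $r=j$ in (8) and combine the three lines with coefficients $b$, $1-b$, and $-1$. Using (6) and then (7), we find

$$(j+1)\gamma_k=\tau g_{j-1}+\kappa(1+\kappa)(b-\kappa)h_{j-2}+g_{j-2}\sum\omega_ia_i+\sum\omega_ia_i^2g^{(i)}_{j-3}.$$

Since $p_1\ge(j-1)b$, the claim shows that all the symmetric polynomials on the right are nonnegative. Moreover,

$$\sum\omega_ia_i=\sum a_i^2(1-a_i)+b\,[\tau+jb(1+b)-\kappa(1+\kappa)]\ge0 .$$

Hence $\gamma_k\ge0$.

Suppose next that $\kappa=0$ and $b<0$. Then $a_1,\dots,a_k$ are positive and $p_1<1$, so $h_{j+1}\le p_1h_j\le h_j$. Together with the first case, this settles $\kappa=0$ for all $m$.

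Finally, suppose that $\kappa>0$ and $b<\kappa$. Then $a_m\le-\kappa<a_{k+1}$. Replace these two entries by the single entry $a_{k+1}+a_m+\kappa\le a_{k+1}$. The new list has sum 1, and its sum of squares is at most $1+2(a_{k+1}+\kappa)(a_m+\kappa)\le1$. Its $k$ largest entries are unchanged. The result for $\kappa=0$ thus gives $f_0[a_1,\dots,a_l]\le0$ for $l\le k$, where $f_0(z)=z^{m-2}(z-1)$. By the product rule for divided differences,

$$-\gamma_k=(a_k+\kappa)f_0[a_1,\dots,a_k]+f_0[a_1,\dots,a_{k-1}]\le0,$$

with the last term absent for $k=1$. This completes the proof of (A).

We turn to the cost. From here on all networks are optimal and scaled to $\lambda=1$, so they share the same synchronization threshold, and we write $a_i=1-d_i$. Fix a connected undirected topology of allowed links and a price $c_{ij}\ge0$ for each allowed arrow. In units of the threshold coupling, the cost is

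$$C=\sum_{i\ne j}c_{ij}W_{ij}.$$

Let $C_{\min}$ be its minimum over optimal networks and $C_{\rm tree}$ its minimum over oriented spanning trees. The latter is also the minimum over hierarchical networks, since each node can move all its input to its cheapest active link, and it is computable in polynomial time [10]. For unit prices both minima equal $n-1$ [4].

If all links are allowed and the price $c_{ij}=c_i$ depends only on the receiver, (A) solves the problem completely. Minimizing $\sum c_id_i$ over the ball (2) gives

$$C_{\min}=(n-1)\bar c-\Big[\Big(1-\frac1n\Big)\sum_i(c_i-\bar c)^2\Big]^{1/2},$$

whereas $C_{\rm tree}=n\bar c-\max_ic_i$, with $\bar c$ the mean price. A hierarchy can exempt only one expensive node, while loops can give a discount to many. For prices attached to undirected links, the largest saving is as follows.

**(B)** *On any connected topology with prices $c_{ij}=c_{ji}\in[c_-,c_+]$,*

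$$C_{\rm tree}-C_{\min}\le(c_+-c_-)\big(\tfrac12\sqrt n+\ln n\big).$$

*For every $n\ge4$, there are such prices on the all-to-all topology for which $C_{\rm tree}-C_{\min}\ge(c_+-c_-)\big(\tfrac12\sqrt{n-2}-1\big)$.*

For a set $S$ of nodes, let $w(S)=\sum_{i\in S,\,j\notin S}W_{ij}$ be its input from outside. Define the weight of a set of arrows as the product of their weights, and let $\pi_r$ be the total weight of the spanning trees with master $r$. By the Matrix-Tree Theorem, $\pi_r$ is the principal minor of $L$ omitting $r$, and $\sum_r\pi_r=\lambda_2\cdots\lambda_n=1$. If the nonempty disjoint sets $S_1,\dots,S_l$ avoid $r$, each such tree has an arrow leaving each of them. Choosing these arrows first and the others arbitrarily gives

$$\pi_r\le w(S_1)\cdots w(S_l)\max_{|J|=l+1}\prod_{i\notin J}d_i.\tag{9}$$

Since $d_i\le e^{-a_i}$, the last product is at most $\exp(\sum_{i\in J}a_i-1)$. By (2) and Cauchy–Schwarz, $\sum_{i\in J}a_i$ is at most $\sqrt{|J|}$ and also at most $|J|/n+\sqrt{|J|(n-|J|)/n}$. Thus

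$$\prod_{i\notin J}d_i\le\begin{cases}1,&|J|=1,\\ 2,&|J|=2,\\ e^{\sqrt n/2},&\text{any }J.\end{cases}\tag{10}$$

Now partition the nodes into $k$ sets and choose $r$ with $\pi_r\ge1/n$. Apply (9) to the $k-1$ sets that avoid $r$, and use $w\le e^{w-1}$. It follows that the weights of the arrows between different sets sum to at least $k-1-\sqrt n/2-\ln n$.

Take the sets to be the components formed by the links of price at most $\theta$. Every link between them costs more than $\theta$, and a minimum spanning tree has exactly $k-1$ links costing more than $\theta$. The upper bound in (B) follows by integration, because every optimal network satisfies

$$C=c_-(n-1)+\int_{c_-}^{c_+}\ \sum_{c_{ij}>\theta}W_{ij}\,d\theta .$$

For the example, let $n$ be even. Take $a_i=(1+\sqrt{n-1})/n$ on the first half of the nodes and $a_i=(1-\sqrt{n-1})/n$ on the second half, which satisfies (2). Give price $c_-$ to links within the second half and $c_+$ to all others. Every spanning tree has at least $n/2$ expensive links. In the network (5), the only expensive arrows start in the first half or at node $n$. Their weights sum to at most

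$$\sum_{i\le n/2}d_i+d_n\le\frac n2-\frac{\sqrt{n-1}}2+1 .$$

For odd $n$, add one follower whose links all have price $c_+$. This proves (B).

Thus, when direction-independent prices lie within a fixed ratio of one another, hierarchies are cheapest up to a relative error $O(n^{-1/2})$. The problem changes character when prices are unrestricted.

**(C)** *Fix $0<\epsilon<1$. For nonnegative prices that may depend on direction, it is NP-hard to approximate $C_{\min}$ within a factor $n^{1-\epsilon}$, even on the all-to-all topology. In contrast, $C_{\rm tree}\le2nC_{\min}$ always holds.*

**(D)** *Fix $0<\epsilon<1$. For general connected topologies with prices $c_{ij}=c_{ji}\in\{0,1\}$, no polynomial-time algorithm always returns an optimal network with rational weights and cost at most $2^{(\log n)^{1-\epsilon}}C_{\min}$, unless every problem in NP can be solved in quasipolynomial time.*

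The inequality in (C) is immediate. If $\pi_r\ge1/n$, then (9) and (10) give $w(S)\ge1/(2n)$ for every nonempty $S$ avoiding $r$. By Edmonds' theorem [10], nonnegative weights that give every such set an input of at least 1 cost at least as much as the cheapest tree with master $r$. We apply this to $2nW$.

The hardness statements rest on two observations. The first is that *weak coupling forces long loops*. Suppose that a node $v$ and a nonempty set $S\not\ni v$ satisfy $d_v,\,w(S)\le\delta\le1/8$. Then $\pi_v\le2\delta\le1/4$ by (9) and (10). For $r\ne v$, Eq. (2) gives $(1-d_r)^2\le1-(1-d_v)^2\le1/4$, so $d_r\ge1/2$. Consequently,

$$\Phi:=\sum_rd_r\pi_r\ge\frac38.\tag{11}$$

Call a choice of one outgoing arrow at each node a *selection*. Adding an arrow at the master of a spanning tree produces a selection with exactly one loop, and each such selection arises once for every node of its loop. Hence $\Phi$ is the sum of weight times loop length over the one-loop selections. All selections together have weight $\prod_id_i\le\delta$ by (10), so some loop has at least $3/(8\delta)$ nodes.

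Such a loop can be found in polynomial time. The quantity $\Phi$ is computed from determinants and is linear in each row of $W$. We can therefore concentrate the input of each node in turn on one of its arrows without decreasing $\Phi$. At the end a single selection of weight at most $\delta$ remains, and its loop has the required length.

The second observation is that *suitable long loops permit weak coupling*. Define a *bouquet of size* $N\ge2$ to be a family of loops $\Gamma_2,\dots,\Gamma_{N+1}$ through a node $u$, where $\Gamma_\ell$ has $\ell$ nodes, with two properties. First, $\Gamma_{N+1}$ starts with $u\to v$ and is the only member containing $v$. Second, two members that reach a common node by different routes from $u$ continue together back to $u$. Every walk from $u$ in their union then follows one of them until it returns, so the union has no other loops.

Put $q=1-(\ln N)/N$. Send a flow $(1-q)q^{\ell-1}$ around $\Gamma_\ell$ for $\ell\le N$, and a flow $q^N$ around $\Gamma_{N+1}$. The total flow through $u$ is $q$. Set $d_u=q$, $d_v=1-q$, and $d_i=1$ elsewhere, and let each node divide its input strength among its arrows in proportion to their flows. Along any loop these fractions telescope until its first merger with another loop, and they equal 1 thereafter. So $\Gamma_\ell$ has weight $(1-q)q^{\ell-1}$ for every $\ell\le N+1$. Expanding over loops and diagonal entries gives

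$$\det[I-t(I-L)]=(1-qt)\Big[1-(1-q)\sum_{\ell=1}^Nq^{\ell-1}t^\ell\Big]-(1-q)q^Nt^{N+1}=1-t .$$

The network is therefore optimal, and it remains so when further nodes are attached by trees of unit weight. The two arrows at $v$ have combined strength

$$q^N+(1-q)\le\frac{1+\ln N}{N}.\tag{12}$$

To prove (D), take an undirected graph $Q$ and add two nodes $u$ and $v$, linked to each other and to all of $Q$. Give price 1 to the links at $v$ and price 0 to the others. Let $y_1,\dots,y_p$ be a longest path of $Q$. The loops $u\to y_l\to\dots\to y_1\to u$ for $l\le p$, together with $u\to v\to y_p\to\dots\to y_1\to u$, form a bouquet of size $p+1$. The other nodes can listen to $u$, so $C_{\min}\le(1+\ln n)/p$.

Conversely, given an optimal network of cost $C\le1/8$, apply the first observation with $\delta=C$ and $S$ the complement of $v$. Deleting $u$ and $v$ from the resulting loop leaves a path of $Q$ with at least $3/(16C)-1$ nodes. Since a single node is always available, for any $C$ we obtain a path with at least $3/(32C)$ nodes. An algorithm with cost ratio $\rho$ therefore finds a longest path within a factor $O(\rho\log n)$. Karger, Motwani, and Ramkumar [11] proved that a polynomial-time algorithm with ratio $2^{O(\log^{1-\epsilon}n)}$ for longest paths would place NP in quasipolynomial time. This gives (D).

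For (C), we use the following NP-complete problem [12]: given a directed graph $Q$ with four distinct terminals, decide whether it has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We may assume that each path exists separately and, after deleting useless nodes, that every node can reach $t_1$ or $t_2$. Let $\nu$ be the number of nodes. The idea of chaining copies of this problem comes from work on longest directed cycles [13].

A *block* consists of a copy of $Q$ and a *tail*, which is a directed path of $\nu$ new nodes leading into $s_2$. It also has arrows from $t_1$ to $s_2$ and to every tail node. Form two chains of $M$ blocks each. Consecutive blocks are joined by an arrow from $t_1$ of the inner block to $s_1$ of the outer one, and by an arrow from $t_2$ of the outer block to $s_2$ of the inner one.

A central block contains $u$, $v$, and a tail leading into $u$, with arrows from $u$ to $v$ and to every node of this tail. Attach the innermost block of the first chain by $u\to s_1$ and $t_2\to u$, and that of the second chain by $v\to s_1$ and $t_2\to u$. There are $n=4M\nu+\nu+2$ nodes. The two listed arrows at $v$ have price 1, the other listed arrows are free, and every unlisted arrow has price $n$.

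Suppose that the disjoint paths exist and have $p\le\nu$ nodes in total. Starting from $u$, go out through $i$ blocks of the first chain, turn back through the last $j<p$ nodes of the tail there, and return. This loop has $1+ip+j$ nodes, where $i=0$ uses the central tail. We obtain one loop of each length from 2 to $N=Mp+1$. The loop through $v$ and the whole second chain, using no tail, has $N+1$ nodes and completes a bouquet. Every unused node can reach the bouquet by free arrows. By (12),

$$C_{\min}\le(1+\ln M)/M .$$

Suppose instead that the disjoint paths do not exist. A loop of listed arrows that visits both neighbors of a noncentral block must cross that block outward from $s_1$ to $t_1$ and inward from $s_2$ to $t_2$. It cannot use the tail or the added arrow $t_1\to s_2$, since its arrow at $t_1$ leaves the block. It would thus contain the two disjoint paths. Every loop of listed arrows therefore meets at most three blocks and has at most $6\nu$ nodes.

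Now consider an optimal network of cost $C\le1/8$. Let $S$ consist of the first chain and the central block without $v$. Then $d_v,\,w(S)\le C$. The weights of the unlisted arrows sum to at most $C/n$, so by (10) the selections using any of them have total weight at most $C/n$. Equation (11) gives

$$\tfrac38\le\Phi\le6\nu C+n\cdot C/n .$$

Hence $C_{\min}\ge1/(20\nu)$, a bound that also holds if no network has cost at most $1/8$. Choose $M=\nu^K$ with a fixed integer $K>2/\epsilon$. The construction has polynomial size, and for large $\nu$ the ratio $M/[20\nu(1+\ln M)]$ between the two cases exceeds $n^{1-\epsilon}$. This proves (C).

The ball (2) has a simple physical reading. The zero eigenvalue of the synchronous mode gives an optimal network a fixed budget of heterogeneity, and a hierarchy spends all of it on the master. By (1), reciprocal links consume this budget, while longer loops leave it untouched. Statement (A) says that the longer loops can always supply the remaining corrections with nonnegative weights, however the budget is divided among the nodes.

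The closest earlier result is that of Ellard and Šmigoc [8]. They showed that two trace conditions characterize the diagonal of a nonnegative matrix whose non-Perron eigenvalues have nonpositive real parts, and they treated $3\times3$ matrices separately. Their general theorem applies to $I-L/\lambda$ only when all $d_i\le\lambda$, which is the simplex, and a larger shift violates its spectral hypothesis. The first two traces were also used to classify optimal chains [6]. For unweighted networks with a given number of links, the minimum spread was conjectured in Ref. [7] and established by Lu, Urschel, and Liu [14]. Statement (A) gives it for weighted networks with every input strength prescribed. The geometric weights of the bouquet are those of the time-reversed winning streak Markov chain [15], and Mehta and Schulman [16] showed that a completely degenerate nontrivial spectrum is compatible with a bottleneck.

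All these results concern linear stability. For positive input strengths in the ball, the coupling matrix defined by (5) is an unreduced Hessenberg matrix, so it has a single Jordan block of size $n-1$ and may show the long transients described in Ref. [4]. It remains to be determined how much of the ball survives on a prescribed sparse topology, or when the size of the Jordan blocks is limited.

&nbsp;

[1] L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **80**, 2109 (1998).

[2] T. Nishikawa, A. E. Motter, Y.-C. Lai, and F. C. Hoppensteadt, Phys. Rev. Lett. **91**, 014101 (2003).

[3] A. E. Motter, C. Zhou, and J. Kurths, Phys. Rev. E **71**, 016116 (2005).

[4] T. Nishikawa and A. E. Motter, Phys. Rev. E **73**, 065106 (2006).

[5] T. Nishikawa and A. E. Motter, Physica D **224**, 77 (2006).

[6] L. Dieci, C. Elia, and A. Pugliese, arXiv:2608.07286 (2026).

[7] T. Nishikawa and A. E. Motter, Proc. Natl. Acad. Sci. USA **107**, 10342 (2010).

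[8] R. Ellard and H. Šmigoc, arXiv:1702.02650 (2017).

[9] D. B. Hunter, Math. Proc. Cambridge Philos. Soc. **82**, 255 (1977).

[10] J. Edmonds, J. Res. Natl. Bur. Stand. **71B**, 233 (1967).

[11] D. Karger, R. Motwani, and G. D. S. Ramkumar, Algorithmica **18**, 82 (1997).

[12] S. Fortune, J. Hopcroft, and J. Wyllie, Theor. Comput. Sci. **10**, 111 (1980).

[13] A. Björklund, T. Husfeldt, and S. Khanna, in *Proc. ICALP 2004*, Lect. Notes Comput. Sci. **3142**, 222 (2004).

[14] S. Lu, J. Urschel, and J. Liu, arXiv:2503.23564 (2025).

[15] D. A. Levin, Y. Peres, and E. L. Wilmer, *Markov Chains and Mixing Times* (American Mathematical Society, Providence, 2009).

[16] J. C. Mehta and L. J. Schulman, arXiv:1909.12497 (2019).
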